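# THE COMPLEXITY OF COMPUTING DIRECTIONAL STATIONARY SOLUTIONS OF MULTIBLOCK NONSMOOTH PROBLEMS WITH FEW COUPLING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a smooth function plus $I$ block terms, each a convex function minus the maximum of at most $J$ smooth convex functions, subject to private convex constraints and $\ell$ linear coupling constraints. Directional stationarity for this problem is a condition on up to $J^I$ convex programs. The decomposition method of Pang and Tao treats the blocks separately by assuming that one smooth block spans all the coupling constraints. We show that without this assumption the exponential cost depends on $\ell$ and not on $I$. A randomized method, which needs no constraint qualification, converges subsequentially to directional stationary solutions almost surely. It reduces a lower semicontinuous stationarity residual to $\delta$ after $O(IJ^{\ell+2}/\delta)$ separable convex programs in expectation. Under the strong exponential time hypothesis, the factor $2^\ell$ is optimal for $J=2$. For piecewise affine data and blocks of bounded dimension, we also treat exact solutions, which are then the local minimizers. With one coupling constraint, such a solution can be found in polynomial time. With any fixed number $\ell\ge3$, finding one is PLS-complete.

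**Key words.** nonconvex optimization, directional stationary points, coupling constraints, randomized algorithms, parameterized complexity, polynomial local search

**AMS subject classifications.** 90C26, 90C60, 68W20

## 1. Introduction.

Directional stationarity is the strongest of the usual first-order conditions for nonsmooth difference-of-convex (DC) programs. Pang, Razaviyayn, and Alvarado [16] showed how to attain it when the concave part is the negative of a finite maximum. Pang and Tao [17] combined their idea with the alternating direction method of multipliers for problems with many blocks and linear coupling constraints. Later methods use feasible directions, perturbations, or other rules for selecting pieces [5, 7, 8, 9, 13, 15]. Testing stationarity is known to be intractable in general, already for piecewise affine functions; see [19] and the parameterized study [22]. This paper asks how the cost of computing such a solution depends on the amount of coupling.

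The problem, with nonempty feasible set $\widehat{\mathbf X}$, is

$$
\begin{array}{ll}
\text{minimize} & \theta(x)\triangleq\varphi(x)+\displaystyle\sum_{i=1}^I\Big[h_i(x^i)-\max_{1\le j\le J_i}g_{ij}(x^i)\Big]\\[2mm]
\text{subject to} & \displaystyle\sum_{i=1}^IA^ix^i=b\in\mathbb R^\ell,\qquad x^i\in X^i\subseteq\mathbb R^{n_i}.
\end{array}\tag{1}
$$

Throughout, we assume the following:

- each $X^i$ is closed and convex, and $\theta$ is bounded below on $\widehat{\mathbf X}$;
- $\nabla\varphi$ is Lipschitz continuous with modulus at most $L$, where $L>0$ is given;
- each $h_i$ is finite and convex, and each $g_{ij}$ is convex and continuously differentiable.

We write $J\triangleq\max_iJ_i$ and $N\triangleq\sum_iJ_i$.

This is the problem of [17] with its multiconvex term taken to be separable, as it is in the group sparsity application there. We drop assumption (A2) of that paper, which requires a smooth block whose matrix maps the lineality space of its private set onto $\mathbb R^\ell$. Under (A2), one multiplier serves all tuples of active pieces. Without it, different tuples may need different multipliers, and there may be $J^I$ tuples. The randomized analysis of [17] likewise uses a probability bound that is exponentially small in $I$. The concluding section of [17] identifies (A2) as the obstacle to extending the method.

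We prove three groups of results. The first replaces $J^I$ by $J^{\ell+1}$. In expectation, a random tuple of active pieces achieves at least the fraction $J^{-(\ell+1)}$ of the model decrease of the best active tuple, and this fraction is sharp (Theorem 4.2). The resulting algorithm solves one separable convex program per iteration. It reaches residual $\delta$ within $NJ^{\ell+1}\Delta/\delta$ iterations in expectation, where $\Delta$ bounds the initial optimality gap (Theorem 4.3).

Second, the exponential factor is unavoidable under the strong exponential time hypothesis (SETH) [10], taken in its form for randomized algorithms. For $J=2$, no algorithm can replace $2^\ell$ by $(2-\eta)^\ell$ with $\eta>0$ (Theorem 5.1). Thus (A2) cannot be removed for free, whatever the number of loops in the algorithm.

The third group concerns exact solutions. Moré and Vavasis [14] and Vavasis [21] found local minimizers of separable concave and separable quadratic knapsack problems in polynomial time. For general piecewise affine block terms of bounded dimension, we show that one constraint is still tractable, whereas three make the problem complete for the class PLS of polynomial local search problems [11] (Theorem 6.1). This holds even though, for fixed $\ell$, local minimality can be tested in polynomial time. The case $\ell=2$ remains open.

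Several ingredients come from earlier work. Splitting a feasible direction into parts with small support goes back to Rockafellar [18] and was used for coordinate descent by Tseng and Yun [20]. Catching a small witness by independent random choices is the idea of color-coding [2]. The multiplier result in subsection 3.2 uses Lovász's argument for the colorful Helly theorem (see [3]), and the related colorful linear programming problem is NP-complete [4]. The use of homogeneity to pass from testing to finding is modeled on [1].

## 2. Preliminaries.

### 2.1. Directional stationarity.

A point $x\in\widehat{\mathbf X}$ is *d-stationary* if $\theta'(x;y-x)\ge0$ for all $y\in\widehat{\mathbf X}$. For a tuple $\mathbf j=(j_i)_{i=1}^I$ of pieces, define the slacks

$$
\sigma_{ij}(x)\triangleq\max_k g_{ik}(x^i)-g_{ij}(x^i),\qquad \sigma_{\mathbf j}(x)\triangleq\max_i\sigma_{ij_i}(x).
$$

Let $\mathcal M_{\varepsilon,i}(x)\triangleq\{j\mid\sigma_{ij}(x)\le\varepsilon\}$. A piece or tuple with zero slack is *active*. For a given $x\in\widehat{\mathbf X}$, put

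$$
m_{ij}(d^i)\triangleq\big(\nabla_{x^i}\varphi(x)-\nabla g_{ij}(x^i)\big)^Td^i+h_i(x^i+d^i)-h_i(x^i)+\tfrac L2\|d^i\|^2 .
$$

This function is strongly convex and vanishes at zero. The *gain* of $\mathbf j$ is

$$
G_{\mathbf j}(x)\triangleq-\min\Big\{\sum_i m_{ij_i}(d^i)\ \Big|\ \sum_iA^id^i=0,\ \ x^i+d^i\in X^i\ \ \forall i\Big\}\ \ge0. \tag{2}
$$

We denote the minimizer by $d_{\mathbf j}(x)$.

The derivative $\theta'(x;\cdot)$ is the minimum, over the active tuples, of the directional derivatives at zero of the objective in (2). Hence, as in [16, 17],

$$
x\text{ is d-stationary}\iff G_{\mathbf j}(x)=0\text{ for every active }\mathbf j. \tag{3}
$$

The descent lemma for $\varphi$ and the gradient inequality for $g_{ij}$ give, for every tuple,

$$
\theta(x+d_{\mathbf j}(x))\le\theta(x)-G_{\mathbf j}(x)+I\sigma_{\mathbf j}(x). \tag{4}
$$

### 2.2. A stationarity residual.

The largest gain of an active tuple is not an adequate residual. For the function $\frac32x^2-\max(-x,0)$ of [17, Example 1], it tends to zero as $x\downarrow0$, although the origin is not d-stationary. We therefore include all tuples and charge each one for its slack:

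$$
\mu(x)\triangleq\max_{\mathbf j}\big\{G_{\mathbf j}(x)-I^2\sigma_{\mathbf j}(x)\big\}.
$$

Thus $\mu(x)\le\delta$ means that, for every $\varepsilon\ge0$, every tuple with slack at most $\varepsilon$ has gain at most $\delta+I^2\varepsilon$.

**Proposition 2.1.** *The function $\mu$ is nonnegative and lower semicontinuous on $\widehat{\mathbf X}$, and it vanishes at every global minimizer. If $x^\nu\in\widehat{\mathbf X}$ and $\mu(x^\nu)\to0$, then every accumulation point of $\{x^\nu\}$ is d-stationary.*

*Proof.* An active tuple gives $\mu\ge0$. Writing $d=y-x$ in (2) exhibits $G_{\mathbf j}$ as a supremum, over $y\in\widehat{\mathbf X}$, of continuous functions of $x$. Since $\sigma_{\mathbf j}$ is continuous, $\mu$ is lower semicontinuous. At a global minimizer, (4) gives $G_{\mathbf j}\le I\sigma_{\mathbf j}$ for all $\mathbf j$. The last assertion follows from lower semicontinuity and (3). ∎

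### 2.3. Piecewise affine instances.

Running times refer to *piecewise affine instances*. In these, $\varphi$ and the $g_{ij}$ are affine, each $h_i$ is the maximum of a given list of affine functions, each $X^i$ is a polytope given by inequalities, and all data are rational. For such an instance, the d-stationary points are exactly the local minimizers. Problem (2) is then equivalent to a convex quadratic program, which can be solved in polynomial time [12].

## 3. A randomized algorithm.

Algorithm 1 follows the randomized schemes of [16, 17], with two features that matter for the analysis. The threshold $\varepsilon$ is drawn from the current slacks. Also, the coupling constraint is kept in the subproblem, so that each sampled tuple has its own multiplier. The subproblem is convex with a separable objective, and we assume that it is solved exactly.

---

**Algorithm 1.** Let $x^0\in\widehat{\mathbf X}$ and $\tau\ge0$ be given. For $\nu=0,1,\dots$, do the following.

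**Step 1.** Draw one of the $N$ pairs $(i,j)$ uniformly, and set $\varepsilon\triangleq\sigma_{ij}(x^\nu)$.

**Step 2.** For $i=1,\dots,I$, draw $s_i\in\mathcal M_{\varepsilon,i}(x^\nu)$ uniformly and independently.

**Step 3.** Compute $\widehat x\triangleq x^\nu+d_{\mathbf s}(x^\nu)$. If $\theta(\widehat x)<\theta(x^\nu)-\tau$, accept $x^{\nu+1}\triangleq\widehat x$. Otherwise reject it and set $x^{\nu+1}\triangleq x^\nu$.

---

### 3.1. Two examples.

**Example 1.** Take $\ell+1$ scalar blocks $x_i\in[0,1]$, coupled by $x_1=\dots=x_{\ell+1}$. Let $\varphi(x)=(\ell+\frac12)x_1$, $h_i=0$, and $g_{ij}(x_i)=(2-j)x_i$ for $1\le j\le J$. All $J^{\ell+1}$ tuples are active at the origin, and only $(1,\dots,1)$ has positive gain. So descent may require the right choice in $\ell+1$ blocks at once. □

**Example 2.** Minimize $-\sum_{i=1}^\ell|x_i|$ subject to $x=0$, with $X^i=\mathbb R$. The only feasible point is d-stationary. Yet for no multiplier and no penalty parameter is it d-stationary for the augmented Lagrangian, even in a single block. So a common multiplier cannot in general certify d-stationarity. □

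### 3.2. The role of assumption (A2).

Fix $x\in\widehat{\mathbf X}$ and define the closed convex multiplier sets

$$
Z_{ij}\triangleq\{z\in\mathbb R^\ell\mid m_{ij}(d^i)\ge z^TA^id^i\ \text{ whenever }x^i+d^i\in X^i\},\qquad Z_{\mathbf j}\triangleq\bigcap_iZ_{ij_i}.
$$

If $Z_{\mathbf j}\ne\emptyset$, then $G_{\mathbf j}(x)=0$. The converse holds under the usual constraint qualifications, for instance when all $X^i$ are polyhedral or when (A2) holds.

**Proposition 3.1.** *Suppose that every active tuple with zero gain has $Z_{\mathbf j}\neq\emptyset$. Let $W$ be an affine space of dimension $k$ that contains $Z_{\mathbf j}$ for every active $\mathbf j$.*

(a) *If $x$ is not d-stationary, a uniformly random active tuple has positive gain with probability at least $J^{-(k+1)}$.*

(b) *If $x$ is d-stationary, there is a vector $z$ such that, for all but at most $k$ blocks $i$, we have $z\in Z_{ij}$ for every active piece $j$.*

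*Proof.* (a) Some active $\mathbf j$ has $Z_{\mathbf j}=\emptyset$. By Helly's theorem in $W$, there is a set $C$ of at most $k+1$ blocks with $W\cap\bigcap_{i\in C}Z_{ij_i}=\emptyset$. An active tuple that agrees with $\mathbf j$ on $C$ has no multiplier, and therefore has positive gain.

(b) Choose an active $\mathbf j$ that maximizes $\operatorname{dist}(0,Z_{\mathbf j})$, and let $z$ be the least-norm point of $Z_{\mathbf j}$. Apply Helly's theorem in $W$ to the sets $Z_{ij_i}$ together with the open ball of radius $\|z\|$ about the origin. This gives a set $C$ of at most $k$ blocks such that $z$ is the least-norm point of $W\cap\bigcap_{i\in C}Z_{ij_i}$. Now replace $j_i$ by another active piece in one block $i\notin C$. The least-norm multiplier of the new tuple lies in that same set and has norm at most $\|z\|$. It therefore equals $z$. ∎

Under (A2), the smooth block determines the multiplier. So (A2) is a case with $k=0$, in which no block is exceptional. In Example 2, all $k=\ell$ blocks are exceptional.

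## 4. Convergence proof.

The quantitative analysis uses no multipliers. Its main step is to divide the gain of a tuple among small groups of blocks.

**Lemma 4.1.** *Let $x\in\widehat{\mathbf X}$ and let $\mathbf j$ be any tuple. There are $r\le I$ sets $C_1,\dots,C_r$, each of at most $\ell+1$ blocks, and numbers $\gamma_1,\dots,\gamma_r$ with sum $G_{\mathbf j}(x)$, such that every tuple $\mathbf s$ satisfies*

$$
G_{\mathbf s}(x)\ \ge\sum_{k\,:\ \mathbf s=\mathbf j\text{ on }C_k}(\gamma_k)_+ . \tag{5}
$$

*Proof.* Let $d=d_{\mathbf j}(x)$. The pointed polyhedral cone

$$
\Big\{t\in\mathbb R^I_+\ \Big|\ \sum_it_iA^id^i=0\Big\}
$$

contains the vector of ones. By Carathéodory's theorem, this vector is a sum $t^1+\dots+t^r$ of $r\le I$ vectors on extreme rays. The cone is defined by $\ell$ equations, so the support $C_k$ of $t^k$ has at most $\ell+1$ elements. Put $\gamma_k\triangleq-\sum_it^k_i\,m_{ij_i}(d^i)$. These numbers sum to $G_{\mathbf j}(x)$.

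Given $\mathbf s$, let $t$ be the sum of those $t^k$ for which $\gamma_k>0$ and $\mathbf s=\mathbf j$ on $C_k$. Then $t\in[0,1]^I$, and $(t_id^i)_{i=1}^I$ is feasible in (2). If $t_i>0$, then $s_i=j_i$, and convexity gives

$$
m_{is_i}(t_id^i)\le t_i\,m_{ij_i}(d^i).
$$

If $t_i=0$, both sides vanish. Summing over $i$ proves (5). ∎

**Theorem 4.2.** *Let $x\in\widehat{\mathbf X}$.*

(a) *A uniformly random active tuple $\mathbf s$ satisfies*

$$
\mathbb E\,G_{\mathbf s}(x)\ge J^{-(\ell+1)}\max_{\mathbf j\text{ active}}G_{\mathbf j}(x).
$$

*The constant is best possible for all $J$ and $\ell$.*

(b) *Fix one active tuple. Then $x$ is d-stationary if and only if every active tuple that differs from it in at most $\ell+1$ blocks has zero gain.*

*Proof.* Apply Lemma 4.1 to an active tuple $\mathbf j$ of largest gain. The random tuple agrees with $\mathbf j$ on $C_k$ with probability at least $J^{-(\ell+1)}$. Taking expectations in (5) gives (a), and Example 1 attains equality.

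If $G_{\mathbf j}(x)>0$, then some $\gamma_k$ is positive. Overwriting the fixed tuple by $\mathbf j$ on $C_k$ produces an active tuple with positive gain. Together with (3), this proves (b). ∎

**Theorem 4.3.** *Let $\Delta\ge\theta(x^0)-\inf_{\widehat{\mathbf X}}\theta$ and $\delta>0$.*

(a) *With $\tau=0$, Algorithm 1 satisfies*

$$
\sum_{\nu=0}^\infty\mathbb E\,\mu(x^\nu)\le NJ^{\ell+1}\Delta .
$$

*In particular, the expected number of iterations with $\mu(x^\nu)>\delta$ is at most $NJ^{\ell+1}\Delta/\delta$. With probability one, every accumulation point of $\{x^\nu\}$ is d-stationary.*

(b) *Let $\eta\in(0,1)$ and $S\triangleq1+I\Delta/\delta$. Take $\tau=\delta/I$, and stop after $R\triangleq\lceil NJ^{\ell+1}\ln(S/\eta)\rceil$ consecutive rejections. The algorithm stops within $RS$ iterations, and its output satisfies $\mu\le\delta$ with probability at least $1-\eta$. On piecewise affine instances, its running time is $J^{\ell+1}$ times a polynomial in the input size, $\Delta/\delta$, and $\ln(1/\eta)$.*

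*Proof.* Condition on $x^\nu=x$, and let $D\triangleq(\theta(x)-\theta(\widehat x))_+$. Let $\mathbf j$ attain the maximum defining $\mu(x)$, and apply Lemma 4.1 to it.

With probability at least $1/N$, Step 1 draws $\varepsilon=\sigma_{\mathbf j}(x)$. Suppose it does. Then $j_i\in\mathcal M_{\varepsilon,i}(x)$ for all $i$, so each event $\{\mathbf s=\mathbf j\text{ on }C_k\}$ has conditional probability at least $J^{-(\ell+1)}$. By (4) and (5),

$$
D\ \ge\ (G_{\mathbf s}(x)-I\varepsilon)_+\ \ge\sum_{k\,:\ \mathbf s=\mathbf j\text{ on }C_k}(\gamma_k-I\varepsilon)_+ .
$$

Since $r\le I$, we also have

$$
\sum_{k=1}^r(\gamma_k-I\varepsilon)_+\ \ge\ G_{\mathbf j}(x)-I^2\varepsilon=\mu(x),
$$

and one term of this sum is at least $\mu(x)/I$. Consequently,

$$
\mathbb E\,D\ge\frac{\mu(x)}{NJ^{\ell+1}}\qquad\text{and}\qquad \operatorname{Prob}\Big\{D\ge\frac{\mu(x)}I\Big\}\ge\frac1{NJ^{\ell+1}} . \tag{6}
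$$

For $\tau=0$, we have $D=\theta(x^\nu)-\theta(x^{\nu+1})$. Summing the first inequality in (6) over $\nu$ gives the bound in (a). It follows that $\mu(x^\nu)\to0$ almost surely, and Proposition 2.1 applies.

For $\tau=\delta/I$, there are at most $S$ distinct iterates, and at most $R$ iterations are spent at each. At an iterate with $\mu>\delta$, the second inequality in (6) bounds the probability of $R$ consecutive rejections by $\eta/S$. A union bound gives the stated probability.

Finally, consider a piecewise affine instance. The optimality conditions of (2) express $\widehat x$ as one of finitely many affine functions of $x$, each with rational coefficients of polynomial size. The iterates are bounded, so each accepted step increases their encoding length by at most a fixed polynomial in the input size. This proves the time bound. ∎

## 5. Optimality of the exponent.

SETH implies that no bounded-error algorithm decides satisfiability of formulas in conjunctive normal form with $n$ variables in time $(2-\eta)^n$ times a polynomial in the formula length, for any $\eta>0$.

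**Theorem 5.1.** *Assume SETH and let $\eta\in(0,\frac12)$. The following hold for bounded-error algorithms on piecewise affine instances.*

(a) *For $J=2$, no algorithm finds a d-stationary point in time $(2-\eta)^\ell$ times a polynomial in the input size. Nor does any algorithm find a feasible point with $\mu\le\delta$ in time $(2-\eta)^\ell$ times a polynomial in the input size and $\Delta/\delta$.*

(b) *For each fixed power of two $J\ge2$, no algorithm finds a d-stationary point in time $J^{(1/2-\eta)\ell}$ times a polynomial in the input size.*

*Proof.* (a) Take a formula with $\ell$ variables in which no clause repeats a variable. One block is $(t,u)\in\mathbb R\times\mathbb R^\ell$. Its private constraints are $|u_i|\le t\le1$ and, for each clause,

$$
\sum_{\text{positive literals }i}(t+u_i)+\sum_{\text{negative literals }i}(t-u_i)\ \ge\ 2t .
$$

The other blocks are scalars $y_i\in[-1,1]$, and the coupling constraints are $y=u$. Thus $I=\ell+1$. Let

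$$
\theta(x)\triangleq(\ell-1)t-\sum_i\max(y_i,-y_i),\qquad L\triangleq1,\qquad\Delta\triangleq\ell,\qquad\delta\triangleq\frac1{200I^4}.
$$

We identify tuples with truth assignments $\chi\in\{\pm1\}^\ell$. The linear function of the tuple $\chi$ is $\theta_\chi(x)\triangleq(\ell-1)t-\chi^Ty$, and $\theta_\chi\ge\theta$.

Suppose that $\chi^*$ satisfies the formula, and that $x$ is d-stationary or has $\mu(x)\le\delta$. We claim that every tuple active at $x$ satisfies the formula. The claim proves (a), because satisfiability can then be decided by evaluating one active tuple.

Assume instead that an active tuple falsifies a clause. The constraint of this clause gives $\sum_i(t-|u_i|)\ge2t$, that is, $\theta(x)\ge t$. Since $\|x\|^2\le2It^2$, the feasible step $-x/(2I)$ shows that this tuple has gain at least $t/(4I)$. Hence $t=0$ if $x$ is d-stationary, and $t\le4I\delta$ if $\mu(x)\le\delta$.

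The point $x^*\triangleq(1,\chi^*,\chi^*)$ is feasible. It satisfies $\theta_{\chi^*}(x^*)=-1$ and $\|x^*-x\|^2\le8I$, while $\theta_{\chi^*}(x)\ge0$. The step $(x^*-x)/(8I)$ therefore gives $G_{\chi^*}(x)\ge1/(16I)$. Also, $\sigma_{\chi^*}(x)\le2t$. If $t=0$, then $\chi^*$ is active, so $x$ is not d-stationary. If $t\le4I\delta$, then

$$
\mu(x)\ge\frac1{16I}-8I^3\delta>\delta .
$$

Either way we have a contradiction.

(b) Split the $n$ variables into $\lceil n/\log_2J\rceil$ groups of size $\log_2J$, adding dummy variables if needed. Number the assignments to each group by $1,\dots,J$.

One block is $(t,\lambda)$, with $\lambda_{ik}\ge0$ and $\sum_k\lambda_{ik}=t\le1$ for each group $i$. For each clause, we require that the $\lambda_{ik}$ whose partial assignments satisfy it sum to at least $t$. Each group also has a block $(t_i,y_i)\in[0,1]\times[0,J]$, coupled by $t_i=t$ and $y_i=\sum_kk\lambda_{ik}$. So $\ell=2\lceil n/\log_2J\rceil$. The objective is

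$$
\sum_{i,k}k^2\lambda_{ik}-\frac t2-\sum_i\max_j\,(2jy_i-j^2t_i).
$$

On the feasible set, it equals $\sum_i\min_j\sum_k(k-j)^2\lambda_{ik}-t/2$.

If an active tuple falsifies a clause, then $\theta(x)\ge t/2$. By homogeneity, d-stationarity then forces $t=0$, so $x=0$. At the origin every tuple is active, and any satisfying tuple has positive gain. The claim in (a) thus holds for d-stationary points here as well. ∎

## 6. Exact solutions.

For fixed $\ell$, the time bound of Theorem 4.3 is polynomial in $\Delta/\delta$. We now ask for an exact solution in polynomial time.

**Theorem 6.1.** *Consider the problem of finding a d-stationary point of a piecewise affine instance of* (1).

(a) *If $\ell=1$ and the dimensions $n_i$ are bounded by a constant, it is solvable in polynomial time.*

(b) *For every fixed $\ell$, it belongs to PLS.*

(c) *For every fixed $\ell\ge3$, it is PLS-complete, even if $n_i\le6$ for all $i$.*

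*Proof of* (b). Take the tuples as the solutions of a local search problem. The cost of $\mathbf j$ is the minimum over $\widehat{\mathbf X}$ of $\varphi+\sum_i(h_i-g_{ij_i})$, a function that majorizes $\theta$. This cost and a minimizer $x(\mathbf j)$ are computed by a fixed linear programming algorithm.

If $x(\mathbf j)$ is not d-stationary, Theorem 4.2(b) finds, in polynomial time, a tuple that is active there and has positive gain. Its cost is less than $\theta(x(\mathbf j))$, and hence less than the cost of $\mathbf j$. Declare it the neighbor of $\mathbf j$. Every locally optimal tuple then gives a d-stationary point. ∎

### 6.1. One coupling constraint.

*Proof of Theorem* 6.1(a). Distribute the affine function $\varphi$ among the blocks. Let $f_i(y_i)$ be the minimum of the $i$th block term over $\{x^i\in X^i\mid A^ix^i=y_i\}$. This is a continuous piecewise affine function on a compact interval. Since $n_i$ is bounded, its affine segments can be listed in polynomial time.

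Every local minimizer of $\sum_if_i(y_i)$ subject to $\sum_iy_i=b$ lifts to a local minimizer of (1), by choosing a minimizing $x^i$ for each $y_i$. So it suffices to solve this scalar problem.

Let $f_i^+$ and $f_i^-$ denote the right and left slopes, with $f_i^+=+\infty$ at the right endpoint and $f_i^-=-\infty$ at the left endpoint. Every feasible direction is a sum, without cancellation, of exchanges that raise one coordinate and lower another. Hence a feasible $y$ is a local minimizer if and only if

$$
f_i^+(y_i)\ge f_k^-(y_k)\qquad\text{for all }i\ne k. \tag{7}
$$

If all $f_i$ are convex, the problem is a linear program. Otherwise, among all pairs of segments of a common function, choose one with the largest drop in slope from the left segment to the right one. Say these are segments $[p^-,p^+]$ and $[q^-,q^+]$ of $f_1$, with $p^+\le q^-$ and slopes $u>v$. By maximality, all slopes of $f_1$ to the left of $q^-$ are at most $u$, and all slopes to the right of $p^+$ are at least $v$.

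For $k\ne1$, define two points:

- $c_k$ is the left end of the first segment of $f_k$ with slope above $u$, or the right endpoint of the domain if there is no such segment;
- $a_k$ is the right end of the last segment of $f_k$ with slope below $v$, or the left endpoint of the domain if there is no such segment.

Maximality gives $a_k\le c_k$. Put $a\triangleq\sum_{k\ne1}a_k$ and $c\triangleq\sum_{k\ne1}c_k$.

*Case 1: $p^-<b-c<p^+$.* At $(b-c,c_2,\dots,c_I)$, all left slopes are at most $u$ and all right slopes are at least $u$. So (7) holds. The case $q^-<b-a<q^+$ is symmetric.

*Case 2: $b-c\le p^-$.* Restrict the domains by $y_1\le p^-$ and $y_k\le c_k$. The restricted problem is feasible. All left slopes on the new domains are at most $u$, and the original right slope at each new right endpoint is at least $u$. Thus no exchange excluded by the restriction is improving. The case $b-a\ge q^+$ is symmetric.

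*Case 3: $p^+\le b-c\le b-a\le q^-$.* Restrict $y_k$ to $[a_k,c_k]$ for $k\ne1$. This implies $y_1\in[b-c,b-a]$, which we take as the new domain of $f_1$. At every point of the restricted domains, the original left slopes are at most $u$ and the original right slopes are at least $v$. An exchange excluded by the restriction either raises some $y_k=c_k$, where the slope exceeds $u$, or lowers some $y_k=a_k$, where the slope is below $v$. Again it is not improving.

These cases are exhaustive. In Cases 2 and 3, the restricted problem has fewer segments, and its local minimizers are local minimizers of the previous problem. All new endpoints lie in the original intervals and are integer combinations of $b$ and the original breakpoints, so their sizes stay polynomial. Repeating the reduction proves (a). ∎

### 6.2. A discrete problem with one register.

The hardness proof passes through a *register system*, which consists of:

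- two vectors $w,c\in\mathbb Z^n$;
- a directed multigraph, with loops allowed, some of whose arcs carry a label in $\{1,\dots,n\}$;
- for each node $q$, a bounded continuous piecewise affine function $f_q:\mathbb R\to\mathbb R$, given by its segments, that is integer-valued on $\mathbb Z$.

A *state* is a pair $(q,s)$ with $s\in\{0,1\}^n$. Its energy is

$$
E(q,s)\triangleq f_q(w^Ts)+c^Ts.
$$

An unlabeled arc from $q$ to $q'$ makes $(q,s)$ and $(q',s)$ adjacent. An arc with label $i$ makes $(q,s)$ and $(q',s')$ adjacent whenever $s_i=0$ and $s'$ is obtained by setting this bit to one. Adjacency is symmetric. A state is *stable* if no adjacent state has lower energy.

**Lemma 6.2.** *Finding a stable state of a register system is PLS-hard.*

*Proof.* We use a theorem of Elsässer and Tscheuschner [6]: for graphs of maximum degree five with positive integer edge weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex. Fix such a graph, and let $N[v]$ be the closed neighborhood of $v$.

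*Encoding of cuts.* A *token* is a pair $(v,\pi)$ with a pattern $\pi\in\{0,1\}^{N[v]}$. There is one bit for each token. A cut $\chi$ is encoded by the indicator vector $s(\chi)$ of the tokens $(v,\chi|_{N[v]})$. Call a vector of this form *valid*. A nonnegative integer vector $z$ is valid if and only if

$$
\sum_\pi z_{v,\pi}=1\quad\text{and}\quad\sum_\pi\pi_uz_{v,\pi}=\sum_\pi\pi_uz_{u,\pi}\qquad\text{for all }v\text{ and all neighbors }u\text{ of }v.
$$

Write these equations as $\sum_iR_{ki}z_i=r_k$ for $0\le k<m$, where $R_{ki}\in\{0,\pm1\}$ and $r_k\in\{0,1\}$.

We aggregate them in a large base, as in the classical reductions to knapsack problems. Fix a valid vector $s^0$, let $B\triangleq2n+3$, and put

$$
w_i\triangleq(1-2s^0_i)B^m+\sum_{k<m}B^kR_{ki},\qquad \mathcal Z\triangleq\{w^Ts^0+dB^m\mid d=0,\dots,n\}.
$$

Then

$$
w^T(z-s^0)=B^m\sum_i(1-2s_i^0)(z_i-s_i^0)+\sum_{k<m}B^k\Big(\sum_iR_{ki}z_i-r_k\Big).
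$$

For $z\in\{0,1,2\}^n$, each residual in the last sum has absolute value at most $B-2$. That sum is therefore divisible by $B^m$ only if all residuals vanish. For binary $z$, the first sum is the Hamming distance from $s^0$. Hence $z\in\{0,1,2\}^n$ is valid if and only if $w^Tz\in\mathcal Z$. Moreover, $w_i$ has the sign of $1-2s_i^0$, so changing a bit of $s$ to agree with $s^0$ lowers $w^Ts$ by at least one.

Let $c_{v,\pi}$ be $-7$ times the weight of the edges at $v$ that are cut by $\pi$. Then $c^Ts(\chi)$ is $-14$ times the weight of the cut $\chi$.

*Nodes.* Each node $q$ holds a list of tokens, with indicator vector $t_q$, and an integer $\kappa_q$. The *home* node has the empty list and $\kappa=0$.

For each vertex $v$, order $N[v]$ as $v_1=v,v_2,\dots,v_d$, where $d\le6$. Every list $((v_1,\pi^1),\dots,(v_k,\pi^k))$ with $1\le k\le d$ defines a *returning* node with $\kappa=k$. If moving $v$ increases the cut under the pattern $\pi^1$, the list also defines a *collecting* node with $\kappa=-k$. A list with $k=d$ is *full*. The number of nodes is linear in the number of vertices.

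*Arcs.* There are four kinds.

- From each collecting or returning node, an arc leads to the node of the same type with the last token deleted, or to home if the list becomes empty. Its label is the deleted token.
- From each full collecting node for $v$, an unlabeled arc leads to the full returning node obtained by switching the side of $v$ in every pattern.
- From each node other than home, an unlabeled arc leads to home.
- At home, there is one loop for each label.

*Energies.* Let $[e_-,e_+]$ be the range of $w^Ts$ on $[0,1]^n$, and let $M\triangleq\|c\|_\infty+1$. For integers $e$ in this range, set

$$
f_q(e)\triangleq\begin{cases}c^Tt_q+\kappa_q&\text{if }e+w^Tt_q\in\mathcal Z,\\ M(e-e_-+1)&\text{otherwise, if }q\text{ is home},\\ M(e_+-e_-+2)&\text{otherwise}.\end{cases}
$$

Interpolate linearly between consecutive integers, and extend by constants. Each $f_q$ has $O(n)$ segments. Call a state $(q,s)$ valid if $s+t_q$ is valid. Its energy is then $c^T(s+t_q)+\kappa_q$.

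*Stable states.* An invalid state away from home has a neighbor of lower energy at home. In an invalid state at home we have $s\ne s^0$. Changing one bit toward $s^0$ lowers $f_{\rm home}$ by at least $M$, and so lowers the energy.

Now consider a valid state, with $s+t_q=s(\chi)$.

- At a collecting node that is not full, $s$ contains a token of $v_{k+1}$. Moving it to the list lowers the energy by one.
- At a full collecting node, the arc to the returning node gives a valid state for the cut with $v$ moved. The energy falls by at least $14-12$.
- At a returning node, the bit of the last token is zero, because $s+t_q$ is binary. Moving that token to $s$ lowers the energy by one.
- At home, if moving some vertex $v$ improves $\chi$, then collecting the token of $v$ lowers the energy by one.

Thus every stable state is $(\text{home},s(\chi))$ for a locally maximal cut $\chi$. ∎

### 6.3. Three coupling constraints.

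We now realize a register system as an instance of (1). There is one control block, and one memory block for each bit. Two coupling constraints let the control block select a memory block. The third transmits $w^Ts$.

*Proof of Theorem* 6.1(c). Membership in PLS is part (b). For hardness it suffices to treat $\ell=3$, since trivial constraints can be added.

*Variables and constraints.* Memory block $i$ is $(\alpha_i,\beta_i,s_i)$, with $\alpha_i,\beta_i\ge0$, $\alpha_i+\beta_i\le1$, and $0\le s_i\le1$. The control block is $(\xi,y,e)\in\mathbb R^3\times\mathbb R^2\times\mathbb R$. With $a_k\triangleq(1,k)$, the coupling constraints are

$$
y=\sum_{i=1}^n(\alpha_ia_{2i-1}+\beta_ia_{2i}),\qquad e=\sum_{i=1}^nw_is_i . \tag{8}
$$

Subdivide every arc of the register system into three edges. Place the vertices of the resulting simple graph at distinct points $(k,k^2,k^3)$, $k=1,2,\dots$, and draw its edges as straight segments. Any four of these points are affinely independent, so the edges meet only at common endpoints. Let $\xi_\omega(\tau)$, $0\le\tau\le1$, parametrize the image of the arc $\omega$, affinely on each third of the interval. The private set of the control block is a box that contains this drawing and all values of $(y,e)$ allowed by (8).

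Let $\lambda:[0,1]\to\mathbb R^2$ be the closed path through $(0,0),(1,0),(0,1),(0,0)$, again affine on each third. Put

$$
y_\omega(\tau)\triangleq\lambda_1(\tau)a_{2i-1}+\lambda_2(\tau)a_{2i}
$$

if $\omega$ has label $i$, and $y_\omega\triangleq0$ if $\omega$ is unlabeled. The *standard allocation* for $(\omega,\tau)$ has $(\alpha_i,\beta_i)=\lambda(\tau)$ for the label $i$ of $\omega$, if there is one, and all other pairs $(\alpha_k,\beta_k)$ equal to zero. It satisfies the first equation in (8) with $y=y_\omega(\tau)$.

*The objective.* We combine four block separable functions.

The first, $\Pi_1$, is the $\ell_1$ distance from $(\xi,y)$ to the set of all points $(\xi_\omega(\tau),y_\omega(\tau))$.

The second is

$$
\Pi_2\triangleq\sum_i\big[(2i-1)^2\alpha_i+(2i)^2\beta_i\big]-\max_{1\le k\le n}\big[(4k-1)y_2-2k(2k-1)y_1\big].
$$

Write $z_{2i-1}=\alpha_i$ and $z_{2i}=\beta_i$. Under (8),

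$$
\Pi_2=\min_k\sum_{p=1}^{2n}(p-2k+1)(p-2k)z_p .
$$

So $\Pi_2\ge0$, with equality exactly when at most one pair $(\alpha_i,\beta_i)$ is nonzero.

For the third, let $[\![\,t\,]\!]$ be the distance from $t$ to the nearest integer. We have $\|\lambda(\tau)-\lambda(\tau')\|_1\ge[\![\,\tau-\tau'\,]\!]$. This is clear for two points on one side of the triangle. Points on different sides, at fractions $p$ and $p'$ of those sides from their common vertex, are at $\ell_1$ distance at least $\max(p,p')\ge(p+p')/3$, which gives the remaining case. Define

$$
\rho(\alpha,\beta,s)\triangleq\min_{0\le\tau\le1}\big\{[\![\,\tau-s\,]\!]+\|(\alpha,\beta)-\lambda(\tau)\|_1\big\},\qquad\Pi_3\triangleq\sum_i\rho(\alpha_i,\beta_i,s_i).
$$

By the triangle inequality,

$$
\rho(\lambda(\tau),s)=[\![\,\tau-s\,]\!]. \tag{9}
$$

The fourth function interpolates the energy. Choose an integer $U\ge1+\|c\|_\infty+2\max_q\sup|f_q|$, and let

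$$
\psi(E,E',\tau)\triangleq\min\Big\{\max\big(E+\tau,\ E'-U(1-\tau)\big),\ \max\big(E'+1-\tau,\ E-U\tau\big)\Big\}.
$$

For $|E-E'|\le U$, this function equals $E$ at $\tau=0$ and $E'$ at $\tau=1$. If $E'\ge E+1$, it equals the first maximum and is strictly increasing in $\tau$. If $E'\le E-1$, it equals the second maximum and is strictly decreasing. If $E=E'$, it equals $E+\min(\tau,1-\tau)$. So it has no local minimizer in $(0,1)$ when $E-E'$ is an integer.

For an arc $\omega$ from $q$ to $q'$ with label $i$, put

$$
F(\xi_\omega(\tau),e)\triangleq\psi\big(f_q(e-\tau w_i),\ f_{q'}(e+(1-\tau)w_i)+c_i,\ \tau\big)-\tau c_i .
$$

For an unlabeled arc, use the same formula with $w_i$ and $c_i$ replaced by zero. At a node $q$, every incident arc gives the value $f_q(e)$, so $F$ is well defined and continuous. With $e$ restricted to its bounded range, the domain of $F$ is a union of polynomially many rational polygons on which $F$ is affine. In particular, $F$ has an $\ell_1$ Lipschitz constant $\Lambda$ of polynomial size. Extend $F$ to all $(\xi,e)$ as the minimum of $F(\xi',e')+\Lambda\|(\xi,e)-(\xi',e')\|_1$ over this domain. Finally, let

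$$
\Pi_4\triangleq F(\xi,e)+c^Ts,\qquad\theta\triangleq K^3\Pi_1+K^2\Pi_2+K\Pi_3+\Pi_4 ,
$$

where $K$ is chosen below.

*The instance has the form* (1). Each block term of $\theta$ is a sum of minima of polynomially many convex piecewise affine functions $\zeta_j$ of at most six variables. We use the identity

$$
\min_j\zeta_j=\sum_j\zeta_j-\max_j\sum_{k\ne j}\zeta_k .
$$

In fixed dimension, the affine pieces of these sums can be listed in polynomial time, by enumerating the cells of a hyperplane arrangement. This yields the functions $h_i$ and the affine functions $g_{ij}$.

*Choice of $K$.* At any feasible point, the cone of feasible directions is a finite union of pointed polyhedral cones on each of which the directional derivatives of $\Pi_1,\dots,\Pi_4$ are linear. The cones and the linear functions have rational coefficients whose size is polynomially bounded, independently of the point.

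Suppose some feasible direction has a lexicographically negative vector of derivatives. Then so does an extreme ray of one of these cones, because a sum of lexicographically nonnegative vectors is lexicographically nonnegative. On a suitable integer generator of this ray, each of the four derivatives is zero or has absolute value in $[2^{-P},2^P]$, where $P$ is a fixed polynomial in the input size. With $K\triangleq2^{2P+2}$, the derivative of $\theta$ along the ray is negative.

Hence, at a d-stationary point of $\theta$, no feasible direction decreases $(\Pi_1,\dots,\Pi_4)$ lexicographically. We analyze such a point one function at a time.

*First function.* Let $(\xi_\omega(\tau),y_\omega(\tau))$ be a nearest point in the definition of $\Pi_1$. With the standard allocation and the current $(s,e)$, it forms a feasible point. If $\Pi_1>0$, moving toward this point decreases $\Pi_1$. So $(\xi,y)=(\xi_\omega(\tau),y_\omega(\tau))$.

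*Second function.* Keep the control block and $s$ fixed, and move $(\alpha,\beta)$ toward the standard allocation. Along this feasible segment, $\Pi_1$ vanishes, and $\Pi_2$ is affine and ends at zero. So $\Pi_2=0$. The cones generated by the pairs $\{a_{2i-1},a_{2i}\}$ meet only at the origin, and each pair is linearly independent. The allocation is therefore the standard one.

*Third function.* If $(\alpha_k,\beta_k)=0$, then by (9) block $k$ contributes $[\![\,s_k\,]\!]$ to $\Pi_3$. We can vary $s_k$, adjusting $e$, without changing $\Pi_1$ or $\Pi_2$. Hence $s_k\in\{0,1\}$.

The only other possible block is the label $i$ of $\omega$, when $0<\tau<1$. It contributes $[\![\,\tau-s_i\,]\!]$. We can vary $\tau$ in both directions, with $\xi$, $y$, and the standard allocation following it, while $\Pi_1$ and $\Pi_2$ remain zero. Hence $s_i=\tau$.

*Fourth function.* Suppose $0<\tau<1$. Let $\tau$ run over $[0,1]$, keeping the standard allocation, keeping $s_i=\tau$ if $\omega$ has label $i$, and keeping the other bits fixed. This traces a feasible piecewise linear curve on which $\Pi_1=\Pi_2=\Pi_3=0$. Its ends represent two adjacent states, with integer energies $E$ and $E'$. Since $e-\tau w_i$ is constant along the curve, $\Pi_4=\psi(E,E',\tau)$ there. This function has no local minimizer in $(0,1)$, a contradiction.

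Therefore $\xi$ is a node $q$, $s$ is binary, and the point represents the state $(q,s)$. If an adjacent state had lower energy, $\Pi_4$ would decrease strictly along the corresponding curve. So $(q,s)$ is stable, and Lemma 6.2 completes the proof. ∎

## 7. Conclusions.

For problem (1), the combinatorial cost of directional stationarity is governed by the number of coupling constraints. Independent sampling of the pieces reduces the factor $J^I$ to $J^{\ell+1}$, with no distinguished block and no constraint qualification. For two pieces per block, the base of this exponential is optimal under SETH. For piecewise affine blocks of bounded dimension, an exact solution can be found in polynomial time with one coupling constraint, and finding one is PLS-complete with three.

Several questions remain. The complexity of exact solutions is open for $\ell=2$, and our reduction does not settle the case of scalar blocks with fixed $\ell\ge2$. For $J>2$, we do not know whether $J$ is the optimal base for general algorithms. Finally, Theorem 4.3 assumes exact subproblem solutions and separable nonsmooth terms, so it does not cover the nonseparable multiconvex term allowed in [17].
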